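\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Only variational equilibria of monotone games can be tracked in dynamic environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which generalized Nash equilibria can be tracked online with an error controlled by their own path length. Existing algorithms assume monotonicity and aim at the variational equilibrium. We prove that both restrictions are necessary. Consider any convex class of games that admits convex quadratic costs, and any solution concept, possibly set-valued, that satisfies a unanimity condition which is automatic under capacity constraints. Costs are revealed after play, with unbiased noise of arbitrarily small variance. Then the concept can be tracked with sublinear error if and only if every game in the class is monotone, has a unique variational equilibrium, and is assigned exactly this equilibrium. In all other cases every algorithm, even a centralized one, has linear error on a sequence of games that share a fixed solution. For continuous single-valued concepts, the same conditions are necessary for deterministic algorithms that receive one exact gradient per round. For strongly monotone games, we give a distributed algorithm that tracks the variational equilibrium without violating the constraints. A Cournot example illustrates the obstruction.
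\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} players compete for shared resources, a game usually has a continuum of generalized Nash equilibria (GNEs), which divide the resources in different ways \cite{FK}. A seeking algorithm must therefore decide which GNE to look for. The usual choice is the variational GNE, at which all players face the same resource prices, and the usual hypothesis is that the game is monotone.

For offline games, the variational GNE is studied as a refinement in \cite{KS}, and distributed methods for computing it are given in \cite{YP,TLB}. Continuous selections of variational GNEs are considered in \cite{BT}. Other equilibria are also of interest. They include Rosen's normalized equilibria \cite{Rosen}, and they can be reached by parametrized variational inequalities \cite{NTF}. In \cite{Hall}, the fairness of the variational GNE is questioned, because it depends on the units in which the players measure their costs.

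The online problem was formulated by Lu, Li and Wang \cite{LLW}. Costs change in every round and are revealed after play, and performance is related to the path length $\Theta_T$ of the equilibrium over $T$ rounds. A notable feature of this formulation is that costs and prices may jump arbitrarily, as long as the equilibrium moves little. In \cite{Meng}, time-varying constraints are allowed and a regret bound $\mathcal O(T^{7/8}+T^{5/6}\sqrt{\Theta_T})$ is given. In \cite{BBG}, linear constraints are treated under a bound on the drift of the primal-dual pair. In \cite{BAG}, an optimal point of the set of variational GNEs is tracked up to an asymptotic error. Related tracking bounds are proved in \cite{DMSV,HSG}. These results give sufficient conditions. The variational GNE is chosen in \cite{LLW} for its economic meaning and because finding all GNEs is difficult. This leaves open whether a better algorithm could track a fairer equilibrium, or whichever GNE moves least, or the equilibria of non-monotone games.

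Motivated by this question, we characterize the solution concepts that can be tracked. To our knowledge, no such characterization was known. Theorem \ref{th1} shows that sublinear tracking error from noisy observations is possible exactly for the unique variational GNE of monotone games. The concept is not assumed to be single-valued or continuous, and the algorithm may have unlimited computation and communication. Corollary \ref{co1} transfers the impossibility to the regret and violation of \cite{LLW}. Theorem \ref{th2} treats exact gradient feedback. Theorem \ref{th3} shows that, for strongly monotone games, the one remaining concept can be tracked by a distributed algorithm.

Several ingredients have precedents. The requirement that a common solution of two games should solve their mixtures is the consistency axiom of Young \cite{Young}, and corresponds to convexity of level sets in elicitation \cite{Osband}. Brandl and Brandt \cite{BB} use it to characterize Nash equilibrium in finite games, which is the closest earlier result. They postulate consistency, and their axioms select all equilibria. We derive consistency from the existence of an algorithm, and obtain a single equilibrium and a restriction on the games. We also use the notion of an essential equilibrium \cite{WJ}, a locality idea related to \cite{Nag}, the change-point argument of \cite{GM}, and the moving balls approximation of \cite{AST}.

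Section \ref{se1} formulates the problem and presents the algorithm. Section \ref{se2} contains the main results. Section \ref{se3} gives an example, and Section \ref{se4} concludes. The lemmas are proved in the Appendix.

\emph{\textbf{Notations}}. For vectors, $\|\cdot\|$ is the Euclidean norm and $\dist(x,A)=\inf_{a\in A}\|x-a\|$. We write $a_+=\max(a,0)$, taken componentwise for vectors. The notation $M\succ0$ means that $M$ is symmetric and positive definite. The open ball with center $u$ and radius $\rho$ is $B(u,\rho)$.

\section{Problem formulation}\label{se1}

\subsection{Online GNE seeking problem}
There are $n$ players. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^m$, and we put $N=nm$ and $\Omega=\prod_i\Omega_i$. The feasible set is
\[
\chi=\{x\in\Omega: g(x)\le0\},\qquad g(x)=\sum_{i=1}^n g_i(x_i)\in\mathbb R^r .
\]
The components of $g$ are denoted by $g^j$, and the diameter of $\Omega$ by $R$.

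\begin{assumption}\label{as1}
Each $\Omega_i$ is compact and convex, the components of each $g_i$ are convex and continuously differentiable, and $\chi$ has non-empty interior.
\end{assumption}

A \emph{game} is a tuple $J=(J_1,\dots,J_n)$ of continuously differentiable costs on $\Omega$, with $J_i$ convex in $x_i$. Its pseudo-gradient is $F_J=(\nabla_{x_1}J_1,\dots,\nabla_{x_n}J_n)$. Tuples of costs form a vector space, with norm $\|J\|=\max_i\max_{x\in\Omega}(|J_i(x)|+\|\nabla J_i(x)\|)$. A scalar function $\phi$ is identified with the tuple $(\phi,\dots,\phi)$. For $c\in\mathbb R^N$, we write $J+c$ for $J+\langle c,\cdot\rangle$, whose pseudo-gradient is $F_J+c$. For $M\succ0$, let
\[
Q_{M,u}(x)=\tfrac12x^TMx-u^TMx .
\]
This is a game in which all players have the same cost, minimized at $u$.

A point $u\in\chi$ is a GNE of $J$ if each $u_i$ minimizes $J_i(\cdot,u_{-i})$ over $\{x_i:(x_i,u_{-i})\in\chi\}$. A GNE in the interior of $\chi$ is a zero of $F_J$. A \emph{variational} GNE is a point $u\in\chi$ with
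\begin{equation}\label{vi}
\langle F_J(u),x-u\rangle\ge0\quad\text{for all }x\in\chi .
\end{equation}
Such a point exists and is a GNE \cite{FK}. The game is \emph{monotone} if $\langle F_J(x)-F_J(y),x-y\rangle\ge0$ for all $x,y\in\chi$. We use Minty's lemma \cite{FP}: if $u\in\chi$ and $\langle F_J(x),x-u\rangle\ge0$ for all $x\in\chi$, then (\ref{vi}) holds, and the converse is true for monotone games.

A class $\cU$ of games is \emph{rich} if it is convex, contains $Q_{M,0}$ for all $M\succ0$, and is closed under adding a convex quadratic or affine function. An example is the class $\cU_{\rm sm}$ of games whose pseudo-gradient is strongly monotone and Lipschitz on $\Omega$. Every game lies in a finite-dimensional rich class.

A \emph{solution concept} on $\cU$ assigns to each $J\in\cU$ a non-empty set $\cS(J)$ of GNEs of $J$. A single-valued concept is called a \emph{rule} and is denoted by $\sigma$. We impose one condition.

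\begin{assumption}[Unanimity]\label{as2}
There is a neighborhood of the identity matrix such that $\cS(Q_{M,u})=\{u\}$ for all $M\succ0$ in this neighborhood and all $u\in\chi$.
\end{assumption}

Thus, if all players share a nearly isotropic cost whose minimizer is feasible, this minimizer is chosen. The condition is automatic when there is no shared constraint. It is also automatic for linear or nonlinear capacity constraints, such as those of the Cournot game in \cite{LLW}.

\begin{lemma}\label{le1}
Suppose that $\Omega$ is a box and that each partial derivative of each $g^j$ is either identically zero or everywhere positive on $\Omega$. Then every solution concept satisfies Assumption \ref{as2}.
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

Fix a noise level $\nu>0$. A \emph{family} is a compact set $\cP\subset\cU$ with finite-dimensional span. An \emph{environment} in $\cP$ consists of games $J^1,\dots,J^T\in\cP$ and independent random elements $\xi^t$ of the span of $\cP$, with $\E\xi^t=0$ and $\E\|\xi^t\|^2\le\nu^2$. In round $t$, an algorithm plays $x(t)\in\Omega$ and then observes the whole tuple $J^t+\xi^t$. The tracking error and the path length are
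\[
\mathcal E_T=\E\sum_{t=1}^T\dist\big(x(t),\cS(J^t)\big),\qquad
\Theta_T=\inf_{u_t\in\cS(J^t)}\sum_{t=1}^{T-1}\|u_{t+1}-u_t\| .
\]
Let $\mathcal E_T^*(\cP,V)$ be the infimum over algorithms of the supremum of $\mathcal E_T$ over environments in $\cP$ with $\Theta_T\le V$. Algorithms may be randomized and centralized, and may know $\cS$, $\cP$, $\nu$, $T$ and $V$. For a rule, with $x^*(t)=\sigma(J^t)$, we also consider the regrets and the violation of \cite{LLW}:
\[
\mathcal R_i(T)=\sum_{t=1}^T\Big(J_i^t(x_i(t),x^*_{-i}(t))-J_i^t(x^*(t))\Big),\qquad
\mathcal R_g(T)=\Big\|\Big[\sum_{t=1}^Tg(x(t))\Big]_+\Big\| .
\]

\begin{problem}
Determine the classes $\cU$ and concepts $\cS$ for which $\mathcal E_T^*(\cP,V)=o(T)$ for every family $\cP$ whenever $V=o(T)$.
\end{problem}

\begin{remark}
The model of \cite{LLW} has no noise, and its algorithm uses one gradient per player and round. Some imperfection in the feedback is needed for the question to have content. A center that sees the entire game exactly can track any rule by playing the previous round's solution. We consider both kinds of imperfection: noise in Theorem \ref{th1}, and exact gradient feedback in Theorem \ref{th2}.
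\end{remark}

\subsection{An online distributed algorithm for variational GNEs}
The following assumption is used only for the algorithm. We write $F^t=F_{J^t}$.

\begin{assumption}\label{as3}
(i) The players communicate once per round over a connected graph. They know a bound $D\ge1$ on its diameter, the set $\Omega$, and a common point $z^1\in\chi$.

(ii) Each $\nabla g^j$ is $\beta$-Lipschitz on $\Omega$, with $\beta>0$. Some $\bar x\in\Omega$ satisfies $g^j(\bar x)\le-\varsigma<0$ for all $j$.

(iii) There are $\mu>0$ and $\kappa,\ell,\omega\ge0$ such that, for all $t$ and $x,y\in\Omega$, $\|F^t(x)\|\le\kappa$ and
\[
\langle F^t(x)-F^t(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F^t(x)-F^t(y)\|\le\ell\|x-y\|+\omega .
\]

(iv) Player $i$ observes block $i$ of a vector $f^t$ with $\|f^t\|\le\kappa$. Given the past, $f^t-F^t(x(t))$ has mean zero and second moment at most $\nu^2$. Here $\nu=0$ is allowed.
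\end{assumption}

Time is divided into epochs of $D$ rounds, and epoch $k$ starts at $t_k=(k-1)D+1$. During this epoch the players play a common profile $z^k$. They relay their blocks of $f^{t_k}$, together with $g_i(z_i^k)$ and $\nabla g_i(z_i^k)$. After $D$ exchanges, each player can compute
\begin{equation}\label{alg}
\left\{
\begin{aligned}
&\hat g^j(x)=g^j(z^k)+\langle\nabla g^j(z^k),x-z^k\rangle+\tfrac\beta2\|x-z^k\|^2,\quad j=1,\dots,r,\\
&z^{k+1}=\arg\min\Big\{\langle f^{t_k},x-z^k\rangle+\tfrac1{2\alpha}\|x-z^k\|^2:\ x\in\Omega,\ \hat g(x)\le0\Big\}.
\end{aligned}\right.
\end{equation}
This is the moving balls step of \cite{AST}, applied to the pseudo-gradient. No estimate of the price is carried between epochs. Put
\[
s_0=\min\Big\{1,\frac{\varsigma}{\beta R^2}\Big\},\quad
\Lambda=\frac{(\kappa+s_0R)^2}{s_0\varsigma},\quad
\alpha_0=\min\Big\{1,\frac1\mu,\frac1{\beta\Lambda},\frac{\mu}{6\ell^2+2\beta^2\Lambda^2}\Big\}.
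\]

\section{Main results}\label{se2}
The answer to Problem 1 is the following condition.

\medskip
\noindent\textbf{Condition (M).} Every $J\in\cU$ is monotone and has exactly one variational GNE $v(J)$, and $\cS(J)=\{v(J)\}$.
\medskip

\begin{theorem}\label{th1}
Under Assumptions \ref{as1} and \ref{as2}, let $\cU$ be rich and let $\nu>0$.

(i) If (M) holds, then $\mathcal E_T^*(\cP,V)=o(T)$ for every family $\cP$ whenever $V=o(T)$.

(ii) If (M) fails, then there are a family $\cP$ and a constant $c_0>0$ such that
\[
\mathcal E^*_T(\cP,0)\ge c_0T\quad\text{for all }T\ge1 .
\]
\end{theorem}

On $\cU_{\rm sm}$, the theorem excludes every unanimous concept that differs from the variational GNE on even one game. This covers welfare-optimal and max-min GNEs, normalized equilibria with unequal weights, and the set of all GNEs. The hard family is regular. On the span of $\cP$, the Lipschitz constant of $F_J$ is a seminorm, so it and the modulus of strong monotonicity are continuous. Hence the games in $\cP$ share common constants.

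The theorem also shows that monotonicity cannot be weakened. If a rich class contains one non-monotone game, then no unanimous concept can be tracked on it. This holds even without shared constraints.

Regrets can be negative and violations can cancel over time, so small regret is a weaker demand than tracking. With one shared constraint, the impossibility holds for these criteria as well.

\begin{corollary}\label{co1}
In the setting of Theorem \ref{th1}, let $r=1$, let $\cS$ be a rule, and let each $J_i$ be strictly convex in $x_i$ for all $J\in\cU$. If (M) fails, then there are a family $\cP$ and $c_0>0$ with the following property. For every $T$ and every algorithm, some environment in $\cP$ with $\Theta_T=0$ has
\[
\max\{\E\mathcal R_1(T),\dots,\E\mathcal R_n(T),\E\mathcal R_g(T)\}\ge c_0T .
\]
\end{corollary}

Next we remove the noise.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1} and \ref{as2}, let $\cU$ be rich and closed under adding smooth convex functions, as $\cU_{\rm sm}$ is. Let $\sigma$ be a continuous rule for which (M) fails. Then there are four games in $\cU$ and a constant $c_0>0$ such that the following hold for sequences of these games.

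(i) If a deterministic algorithm observes only the exact value of $F^t$ at one point of its choice in each round, then for every $T$ it has $\mathcal E_T\ge c_0T$ on some sequence with $\Theta_T=0$.

(ii) If a randomized algorithm observes only the exact values $F^t(x(t))$, then for all $1\le V\le T/4$ it has $\mathcal E_T\ge c_0\sqrt{TV}$ on some sequence with $\Theta_T\le V$.
\end{theorem}

In contrast, this feedback suffices for the variational GNE of strongly monotone games.

\begin{theorem}\label{th3}
Under Assumptions \ref{as1} and \ref{as3}, let $\sigma$ be the variational GNE and let $0<\alpha\le\alpha_0$. Then algorithm (\ref{alg}) satisfies $x(t)\in\chi$ for all $t$, so that $\mathcal R_g(T)=0$. Moreover, $\E\mathcal R_i(T)\le\kappa\mathcal E_T$ and
\begin{equation}\label{rate}
\mathcal E_T\le\frac{5D}{\alpha\mu}(R+\Theta_T)+(\nu+\omega)T\sqrt{\frac{8\alpha}{\mu}} .
\end{equation}
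\end{theorem}

For Lipschitz pseudo-gradients and exact feedback, $\nu=\omega=0$ and $\alpha=\alpha_0$ give $\mathcal E_T=\mathcal O(1+\Theta_T)$. In general, if $\Theta_T\le V$, the choice $\alpha=\min\{\alpha_0,((1+V)/((\nu+\omega)T))^{2/3}\}$ gives
\[
\mathcal E_T=\mathcal O\Big(1+V+((\nu+\omega)T)^{2/3}(1+V)^{1/3}\Big).
\]
Costs that are not uniformly smooth in a player's own action, as permitted in \cite{LLW}, are covered by $\omega=2\kappa$.

\begin{remark}
We cannot quote the positive result from \cite{LLW}, because the violation bound in its arXiv version can fail when the shared constraint binds. Take $n=2$, $\Omega_i=[-1,1]$, $g_i(x_i)=x_i$ and $J_i^t=x_i^2/2-4x_i$, so that the variational GNE is always $0$. By Lemma 1 of \cite{LLW}, the price $\gamma(t)y_i(t)$ used by its algorithm is at most $\sqrt2$. Therefore
\[
x_i(t+1)\ge x_i(t)+\gamma(t)\min\{\gamma(t),1-x_i(t)\}.
\]
The learning rates in its Corollary 1 satisfy $\sum_t\gamma^2(t)=\infty$. Hence $x_i(t)\to1$ and $\mathcal R_g(T)/T\to2$.
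\end{remark}

\begin{remark}
Neither hypothesis of Theorem \ref{th1} can simply be dropped. If $\Omega=[-1,1]^2$ and $g(x)=(x_1-2x_2,\,x_2-2x_1)$, then $0$ is a GNE of every game. The constant rule is trackable but not unanimous. If each $J_i$ is strongly convex and depends on $x_i$ alone, then rescaling the costs preserves strong monotonicity, and Theorem \ref{th3} tracks normalized equilibria with any fixed weights. This class is not rich.
\end{remark}

We now prepare the proofs. The idea is that one stream of observations with mean $J$ can have several explanations, and each explanation forces the algorithm toward a certain set. Until the proof of Theorem \ref{th1}, Assumptions \ref{as1} and \ref{as2} are in force and $\cU$ is rich. When $\cU$ is finite-dimensional, we define two kinds of \emph{targets} of a game $J\in\cU$.
\begin{itemize}
\item The set $\{u\}$ is a \emph{pinned target} if there are $G,H\in\cU$ and $p\in(0,1)$ such that
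\[
J=(1-p)G+pH,\qquad p\|G-H\|^2\le\nu^2/9,\qquad u\in\cS(G),\qquad\cS(H)=\{u\}.
\]
\item A non-empty compact set $A$ is a \emph{limit target} if there are $G_l\in\cU$ such that $G_l\to J$ and the closure of $\cS(G_l)$ converges to $A$ in the Hausdorff metric.
\end{itemize}
A \emph{conflict} is a finite list of targets of one game, at most two of them pinned, whose intersection is empty.

\begin{lemma}\label{le2}
If there is a conflict, then $\mathcal E_T^*(\cP,0)\ge c_0T$ for some family $\cP$, some $c_0>0$ and all $T$.
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The next lemma extends unanimity to all strongly convex common costs.

\begin{lemma}\label{le3}
Let $\sigma$ be a continuous rule. If $\phi\in\cU$ is a strongly convex function and $\nabla\phi(z)=0$ for some $z\in\chi$, then $\sigma(\phi)=z$.
\end{lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

Call a rule \emph{reinforcing} if, for all $J\in\cU$ and $M\succ0$,
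\begin{equation}\label{reinf}
\sigma(J)=u\quad\Longrightarrow\quad\sigma(J+Q_{M,u})=u .
\end{equation}
The following two lemmas are the core of the argument.

\begin{lemma}\label{le4}
If $\cU$ is finite-dimensional and there is no conflict, then $\cS$ is single-valued, continuous and reinforcing.
\end{lemma}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{lemma}\label{le5}
If $\sigma$ is a continuous reinforcing rule, then (M) holds.
\end{lemma}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

The last lemma describes one step of the algorithm.

\begin{lemma}\label{le6}
In the setting of Theorem \ref{th3}, every $z^k$ belongs to $\chi$. With $v=v(J^{t_k})$,
\[
\E\|z^{k+1}-v\|^2\le\Big(1-\frac{\alpha\mu}2\Big)\E\|z^k-v\|^2+4\alpha^2(\nu+\omega)^2 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\textbf{Proof of Theorem \ref{th1}.}
(ii) Suppose that (M) fails at the game $J_0$. Replace $\cU$ by its intersection with the span of $J_0$ and the quadratic functions. This class is rich and finite-dimensional, and (M) still fails. By Lemmas \ref{le4} and \ref{le5} there is a conflict, so Lemma \ref{le2} applies.

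(i) We may replace $\cP$ by its convex hull, which is again a family. For $J\in\cP$ and $u\in\chi$, put
\[
\Gamma_J(u)=\max_{x\in\chi}\langle F_J(x),u-x\rangle\ge0 .
\]
This function is convex in $J$ and Lipschitz in $(J,u)$. By (M) and Minty's lemma, it vanishes exactly when $u=v(J)$. Thus $v$ has a closed graph and is continuous on $\cP$. By compactness, for every $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{eb}
\|u-v(J)\|\le\epsilon+C_\epsilon\Gamma_J(u)\quad\text{for all }J\in\cP,\ u\in\chi .
\end{equation}
Fix a window length $h$ and a Euclidean structure on the span of $\cP$. In round $t>h$, project the average of the last $h$ observations onto $\cP$, call the result $\hat J$, and play $v(\hat J)$. Let $\bar J\in\cP$ be the average of the last $h$ true games. By independence and equivalence of norms, $\E\|\hat J-\bar J\|\le C\nu/\sqrt h$, where $C$ denotes constants that depend only on $\cP$ and $\Omega$. Write $v_t=v(J^t)$. Since $\Gamma_{J^s}(v_s)=0$,
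\[
\Gamma_{\hat J}(v_t)\le C\|\hat J-\bar J\|+\frac1h\sum_{s=t-h}^{t-1}\Gamma_{J^s}(v_t)
\le C\|\hat J-\bar J\|+C\sum_{s=t-h}^{t-1}\|v_{s+1}-v_s\| .
\]
Applying (\ref{eb}) and summing over $t$ gives
\[
\mathcal E_T\le Rh+\epsilon T+C_\epsilon C\big(\nu T/\sqrt h+hV\big).
\]
Divide by $T$, and let $T\to\infty$, then $h\to\infty$, and then $\epsilon\to0$. \QEDA

\textbf{Proof of Corollary \ref{co1}.}
As above, there is a conflict. All targets of a rule are singletons, so some game $J$ has two distinct targets $\{u\}$ and $\{w\}$.

We first check that $u$ is a GNE of $J$; the same then holds for $w$. For a pinned target, $u$ is a GNE of $G$ and of $H$, and hence of their mixture. For a limit target, let $u^l=\sigma(G_l)\to u$. Player $i$'s constraint at $u^l$ is $g_i(y)\le a_l$, where $a_l\ge\min_{\Omega_i}g_i$ and $a_l\to a=-\sum_{j\ne i}g_j(u_j)$. Let $y\in\Omega_i$ satisfy $g_i(y)\le a$. If $a=\min_{\Omega_i}g_i$, then $y$ is feasible for every $l$. Otherwise $y$ is a limit of points with $g_i<a$, each of which is feasible for large $l$. In both cases, passing to the limit gives $J_i(u)\le J_i(y,u_{-i})$.

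Now define
\[
\Psi_u(x)=\max\Big\{g(x),\ \max_i\big(J_i(x_i,u_{-i})-J_i(u)\big)\Big\}.
\]
We claim that $\Psi_u(x)>0$ for all $x\in\Omega\setminus\{u\}$. Suppose that $\Psi_u(x)\le0$ and that $x_i\ne u_i$ for exactly $k\ge1$ players. By strict convexity, $u_i$ is the unique best response, so each of these $x_i$ is an infeasible deviation from $u$. That is, $g_i(x_i)>g_i(u_i)-g(u)$. Summing gives $g(x)>(1-k)g(u)\ge0$, a contradiction. Hence $\delta=\min_\Omega\max\{\Psi_u,\Psi_w\}>0$.

Run the algorithm on the stream $(Y^t)$ of Appendix B for these two targets, and let $\hat x=\frac1T\E\sum_tx(t)$. We may assume that $\Psi_u(\hat x)\ge\delta$. Use the environment constructed there for $\{u\}$.

If $\{u\}$ is pinned, the true game in round $t$ has mean $J$, has solution $u$, and is independent of $x(t)$. Jensen's inequality gives
\[
\E\mathcal R_i(T)\ge T\big(J_i(\hat x_i,u_{-i})-J_i(u)\big),\qquad \E\mathcal R_g(T)\ge Tg(\hat x).
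\]
One of these is at least $\delta T$, and this remains true for some realization of the true games.

If $\{u\}$ is a limit target, take $\epsilon=\epsilon_0/T$ in that construction. The observations then differ from $(Y^t)$ with probability at most $\epsilon_0$. Costs and constraints are bounded, $G_l\to J$ and $\sigma(G_l)\to u$. So, for small $\epsilon_0$ and large $l$, the two inequalities hold up to an error $\delta T/2$. Thus $c_0=\delta/2$ suffices. \QEDA

\textbf{Proof of Theorem \ref{th2}.}
By Lemma \ref{le5}, there are $J$ and $M$ such that $u=\sigma(J)$ and $\sigma(J+Q)\ne u$, where $Q=Q_{M,u}$. Let $\psi_\epsilon$ be smooth, convex and non-decreasing, with $\psi_\epsilon=0$ on $(-\infty,\epsilon]$ and $\psi_\epsilon'=1$ on $[2\epsilon,\infty)$. The convex functions $Q(u)+\psi_\epsilon(Q-Q(u))$ converge to $Q$ in norm as $\epsilon\to0$. By continuity, one of them, say $\phi$, satisfies $\sigma(J+\phi)\ne u$. It is constant on a ball $B=B(u,\rho)$.

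By continuity along $J+s\phi$, $0\le s\le1$, for every small $\delta>0$ there is a game $G=J+s\phi$ such that $w=\sigma(G)$ satisfies $\|w-u\|=\delta$. Note that $F_G=F_J$ on $B$. Let $\zeta$ be a smooth function supported in $B$ and equal to $1$ on $B(u,\rho/2)$, and put
\[
H(x)=Q_{I,u}(x)-\zeta(x)\langle w-u,x-u\rangle .
\]
Fix $\delta<\min\{\rho/2,1/2\}$ so small that $\nabla^2H\succeq I/2$. Then $H\in\cU$ and $\nabla H(w)=0$, so $\sigma(H)=w$ by Lemma \ref{le3}. Also $H=Q_{I,u}$ outside $B$. The four games are $J$, $G$, $Q_{I,u}$ and $H$.

(i) We construct two sequences round by round. If the query lies in $B$, the first sequence uses $J$ and the second uses $G$. Otherwise the first uses $Q_{I,u}$ and the second uses $H$. The answers always agree, so the algorithm behaves identically on both. The solution is always $u$ in the first sequence and always $w$ in the second. The two errors add up to at least $\delta T$.

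(ii) Let $K=\lfloor V\rfloor$ and $h=\lfloor\sqrt{T/K}\rfloor\ge2$. Divide the first $Kh^2$ rounds into $K$ phases, each made of $h$ blocks of $h$ rounds. In each phase, play $G$ in one independently and uniformly chosen block. Play $J$ in all other rounds. Then $\Theta_T\le2\delta K\le V$.

Condition on the algorithm's random seed and on all earlier phases, and consider the run in which $J$ is used throughout the current phase. Call a block active if this run has an action outside $B(u,\delta/2)$ in that block. Let $k$ be the number of active blocks. If the chosen block is not active, the actual run agrees with this run until the end of that block, and loses at least $h\delta/2$ there. If the chosen block is the $l$th active one, the actual run loses at least $(l-1)\delta/2$ before it. The expected error in the phase is therefore at least
\[
\frac{\delta}{2h}\Big((h-k)h+\frac{k(k-1)}2\Big)\ge\frac{\delta(h-1)}4\ge\frac{\delta h}8 .
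\]
Summing over the phases gives at least $\delta\sqrt{TV}/23$, and some realization of the sequence attains this bound. \QEDA

\textbf{Proof of Theorem \ref{th3}.}
Feasibility follows from Lemma \ref{le6}, and the regret bound follows from $\|F^t\|\le\kappa$. Let $q=1-\alpha\mu/2$, $b=(\nu+\omega)\sqrt{8\alpha/\mu}$ and $e_k=(\E\|z^k-v(J^{t_k})\|^2)^{1/2}$. Let $\Delta_k$ be the path length from round $t_k$ to round $\min\{t_{k+1},T\}$. Lemma \ref{le6} and Minkowski's inequality give
\[
e_{k+1}\le\sqrt{qe_k^2+(1-q)b^2}+\Delta_k .
\]
The map $e\mapsto\sqrt{qe^2+(1-q)b^2}$ is non-decreasing and $\sqrt q$-Lipschitz on $[0,\infty)$, and it fixes $b$. Hence $(e_{k+1}-b)_+\le\sqrt q\,(e_k-b)_++\Delta_k$. Since $1-\sqrt q\ge\alpha\mu/4$ and $e_1\le R$,
\[
\sum_k(e_k-b)_+\le\frac4{\alpha\mu}(R+\Theta_T).
\]
Each round of epoch $k$ has expected error at most $b+(e_k-b)_++\Delta_k$. Summing and using $\alpha\mu\le1$ gives (\ref{rate}). \QEDA

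\section{An example}\label{se3}
We exhibit a conflict explicitly for the set of all GNEs. Two firms choose $x_i\in[0,1]$ subject to the market capacity $x_1+x_2\le1$, and have the Cournot costs
\[
J_i(x)=x_i(x_1+x_2-1-d_i).
\]
These games are strongly monotone. On the line $x_1+x_2=1$, firm $i$'s marginal cost is $x_i-d_i$. So, for $d\ge0$, a feasible point on this line is a GNE exactly when $x\le d$. If $d_1+d_2=1$, then $d$ is the unique Nash equilibrium without the capacity, and it is the only GNE.

Fix $0<\epsilon<1/6$. Let the observed parameters $\tilde d_1^t$ and $\tilde d_2^t$ be independent and uniform on $\{\frac12-\epsilon,\frac12+3\epsilon\}$. They have two explanations, each with unbiased noise of size $2\epsilon$.

In the first, the true parameters are $(\tilde d_1^t,\frac12+\epsilon)$. Then $u=(\frac12-\epsilon,\frac12+\epsilon)$ is a GNE in every round, and with probability $1/2$ it is the only one. In the second, the true parameters are $(\frac12+\epsilon,\tilde d_2^t)$, and the same is true of $w=(\frac12+\epsilon,\frac12-\epsilon)$.

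Both explanations have $\Theta_T=0$, and they produce the same observations. Their errors add up to at least $T\|u-w\|/2$, so one of them has $\mathcal E_T\ge\epsilon T/\sqrt2$. Thus a fixed profile is an equilibrium in every round, and no algorithm can find it.

The variational GNE creates no such conflict. Its first coordinate is $(1+d_1-d_2)/2$, which jumps between $\frac12-\epsilon$ and $\frac12+\epsilon$ under either explanation. Its path length correctly reports that the environment is hard.

\section{Conclusions}\label{se4}
We have characterized the solution concepts that can be tracked from noisy observations in terms of their own path length. On a rich class and under unanimity, the games must be monotone and the concept must be their unique variational GNE. For continuous rules, exact gradient feedback leads to the same restriction on deterministic algorithms. For strongly monotone games, the variational GNE can be tracked by a distributed algorithm that is feasible in every round.

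Two questions remain open. The first is to classify the trackable concepts on classes that are not rich, such as separable games, where other rules exist. The second is to quantify how closely a non-variational rule can be followed when the noise level and the condition number are fixed.

\section{Appendix}

\subsection{Proof of Lemma \ref{le1}}
Here indices $k,l$ refer to scalar coordinates. By compactness, the partial derivatives that are not identically zero lie in an interval $[a,b]$ with $a>0$. Suppose that the matrix norm induced by $\|\cdot\|_\infty$ satisfies $\|M-I\|_\infty\le\epsilon<a/(Nb)$. Let $x\ne u$ be a GNE of $Q_{M,u}$. Put $d=u-x$ and $\delta=\|d\|_\infty$. The negative gradient $f=Md$ satisfies $|f_k-d_k|\le\epsilon\delta$ for all $k$.

If $d_k<0$, then a small decrease of $x_k$ is feasible. So $f_k\ge0$, which gives $d_k\ge-\epsilon\delta$. Therefore $d_l=\delta$ for some $l$, and $f_l>0$. A small increase of $x_l$ stays in $\Omega$ and lowers the cost. It must then be blocked by a constraint with $g^j(x)=0$ and $\partial_lg^j(x)\ge a$. By convexity,
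\[
0\ge g^j(u)\ge\langle\nabla g^j(x),d\rangle\ge a\delta-Nb\epsilon\delta>0,
\]
a contradiction. So $u$ is the only GNE. \QEDA

\subsection{Proof of Lemma \ref{le2}}
Let $A_1,\dots,A_q$ be a conflict at $J$. Then $\delta=\min_{x\in\Omega}\sum_k\dist(x,A_k)>0$. Let $\cP$ consist of $J$ and all games used to define these targets. It is a union of a finite set and finitely many sequences converging to $J$, so it is a family.

For each pinned target $A_k$, with data $(G,H,p)$, let $\eta_k^t$ equal $G-J$ with probability $1-p$ and $H-J$ with probability $p$. These variables are independent over $k$ and $t$. They have mean zero, and
\[
\E\|\eta_k^t\|^2=p(1-p)\|G-H\|^2\le\nu^2/9 .
\]
Define the stream $Y^t=J+\sum_k\eta_k^t$, where the sum has at most two terms. Fix $T$ and an algorithm, and let $x(t)$ be its actions when it observes $(Y^t)$. For some $k$,
\begin{equation}\label{far}
\E\sum_{t=1}^T\dist(x(t),A_k)\ge\delta T/q .
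\end{equation}

Suppose first that $A_k=\{u\}$ is pinned. Let the true games be $J^t=J+\eta_k^t$, and let the observations be $Y^t$. Conditionally on the true games, this is an environment whose noise comes from the other pinned target, if there is one. It has $\Theta_T=0$, since $u\in\cS(J^t)$ for all $t$. With probability $p$, independently of $x(t)$, we have $\cS(J^t)=\{u\}$. By (\ref{far}), the expected error is at least $p\delta T/q$. The same bound holds for some realization of the true games.

Suppose next that $A_k$ is a limit target, defined by $(G_l)$. Put $\epsilon=1/(2T)$. Choose $l$ so large that $\|G_l-J\|\le\nu\sqrt\epsilon/3$ and that $\cS(G_l)$ is within Hausdorff distance $\delta/(2q)$ of $A_k$. Let the true game be $G_l$ in every round, so that $\Theta_T=0$. Let the observations be
\[
Y^t+\frac{B^t}{\epsilon}(G_l-J),
\]
where the $B^t$ are Bernoulli variables with mean $\epsilon$, independent of each other and of $(Y^t)$. The observations have mean $G_l$. By Minkowski's inequality, the root mean square of the noise is at most $2\nu/3+\|G_l-J\|/\sqrt\epsilon\le\nu$. With probability at least $1/2$ all $B^t$ vanish, and then the algorithm sees $(Y^t)$. By (\ref{far}), the error is at least $\delta T/(4q)$.

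In both cases the constant is independent of $T$ and of the algorithm. \QEDA

\subsection{Proof of Lemma \ref{le3}}
First let $z$ be an interior point of $\chi$. For $0\le s\le1$, the game $(1-s)\phi+sQ_{I,z}$ is a strongly convex function whose gradient vanishes only at $z$. All its GNEs therefore lie in $\{z\}\cup\partial\chi$. The selected GNE depends continuously on $s$, and equals $z$ at $s=1$ by unanimity. Since $z$ is at positive distance from $\partial\chi$, the selected GNE equals $z$ for all $s$.

If $z\in\partial\chi$, take interior points $z'\to z$. The first case gives $\sigma(\phi-\nabla\phi(z'))=z'$, and continuity gives $\sigma(\phi)=z$. \QEDA

\subsection{Proof of Lemma \ref{le4}}
\emph{Step 1: every game has an essential solution.} Fix $J\in\cU$. Its limit targets are compact, and the closure of $\cS(J)$ is one of them. Since there is no conflict, any finitely many of them intersect. Hence they have a common point $e$. We claim that
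\begin{equation}\label{ess}
G_l\to J\text{ in }\cU\quad\Longrightarrow\quad\dist(e,\cS(G_l))\to0 .
\end{equation}
Otherwise these distances stay bounded away from zero along a subsequence. The non-empty compact subsets of $\chi$ form a compact space in the Hausdorff metric. A further subsequence therefore defines a limit target that does not contain $e$, which is impossible.

\emph{Step 2: there is no other solution.} Suppose that $u\in\cS(J)$ and $u\ne e$. For small $p>0$, put $J_p=J+\frac p{1-p}(e-u)$. By (\ref{ess}), there are $w_p\in\cS(J_p)$ with $w_p\to e$ as $p\to0$. Let $a=w_p-u$, which is non-zero for small $p$, and let $b=e-w_p$. Define the symmetric matrix
\[
M_p=I+\frac{ab^T+ba^T}{\|a\|^2}-\frac{\langle a,b\rangle}{\|a\|^4}aa^T .
\]
Then $M_p(w_p-u)=e-u$, and $M_p\to I$ as $p\to0$. Comparing linear terms shows that
\begin{equation}\label{two}
(1-p)J+pQ_{M_p,u}=(1-p)J_p+pQ_{M_p,w_p}.
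\end{equation}
For small $p$, unanimity applies to both quadratic games. All four games in (\ref{two}) stay bounded as $p\to0$, so the variance condition for pinned targets also holds. Thus $\{u\}$ and $\{w_p\}$ are disjoint pinned targets of the game (\ref{two}), which is a conflict.

It follows that $\cS(J)=\{e\}$. So $\cS$ is a rule $\sigma$, and it is continuous by (\ref{ess}).

\emph{Step 3: the rule is reinforcing.} Let $\sigma(G)=\sigma(H)=u$. If $0<p<1$ and $p\|G-H\|^2\le\nu^2/9$, then the game $G'=(1-p)G+pH$ has the pinned target $\{u\}$ and the limit target $\{\sigma(G')\}$. Hence $\sigma(G')=u$. Since $\|G'-H\|\le\|G-H\|$, we may repeat this step. Taking $p=1-(1-s)^{1/k}$ with $k$ large, and repeating $k$ times, gives
\[
\sigma\big((1-s)G+sH\big)=u\quad\text{for all }s\in(0,1).
\]
Now let $\sigma(J)=u$ and $M\succ0$. By Lemma \ref{le3}, $\sigma(Q_{M/s,u})=u$. Taking $G=J$ and $H=Q_{M/s,u}$ gives $\sigma((1-s)J+Q_{M,u})=u$. Letting $s\to0$ proves (\ref{reinf}). \QEDA

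\subsection{Proof of Lemma \ref{le5}}
Fix $J\in\cU$ and write $F=F_J$.

\emph{Step 1: a monotonicity inequality.} We show that
\begin{equation}\label{demand}
\langle b-a,\ \sigma(J+b)-\sigma(J+a)\rangle\le0\quad\text{for all }a,b\in\mathbb R^N .
\end{equation}
Let $u=\sigma(J+a)$, $w=\sigma(J+b)$, $d=w-u$ and $f=b-a$. If $\langle f,d\rangle>0$, then
\[
M=I-\frac{dd^T}{\|d\|^2}+\frac{ff^T}{\langle f,d\rangle}
\]
is positive definite and satisfies $Md=f$. Therefore $J+a+Q_{M,u}=J+b+Q_{M,w}$. By (\ref{reinf}), this game is assigned both $u$ and $w$. So $d=0$, a contradiction.

\emph{Step 2: every feasible point is selected in a suitable game.} We show that
\begin{equation}\label{onto}
\sigma(J-F(x))=x\quad\text{for all }x\in\chi .
\end{equation}
Take a ball $B(z,\rho)$ whose closure lies in the interior of $\chi$, and choose $\lambda>\max_\chi\|F\|/\rho$. The games $sJ+Q_{\lambda I,z}$, $0\le s\le1$, belong to $\cU$ by richness. Their pseudo-gradients $sF(x)+\lambda(x-z)$ do not vanish on the sphere $\|x-z\|=\rho$, so they have no GNE on it. By Lemma \ref{le3}, the selected point is $z$ at $s=0$. Continuity then gives
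\[
\sigma(J+Q_{\lambda I,z})\in B(z,\rho).
\]
By Brouwer's theorem, the continuous map $u\mapsto\sigma(J+\lambda(u-z))$ of $\chi$ into itself has a fixed point $u$. By (\ref{reinf}),
\[
u=\sigma\big(J+\lambda(u-z)+Q_{\lambda I,u}\big)=\sigma(J+Q_{\lambda I,z})\in B(z,\rho).
\]
Thus $u$ is an interior GNE of $J+\lambda(u-z)$, which forces $\lambda(u-z)=-F(u)$. So (\ref{onto}) holds at $u$. As the ball was arbitrary, (\ref{onto}) holds on a dense subset of $\chi$, and by continuity on all of $\chi$.

\emph{Step 3: conclusion.} Taking $a=-F(x)$ and $b=-F(y)$ in (\ref{demand}), and using (\ref{onto}), shows that $J$ is monotone. Taking $a=0$ and $b=-F(x)$ gives $\langle F(x),x-\sigma(J)\rangle\ge0$ for all $x\in\chi$. By Minty's lemma, $\sigma(J)$ is a variational GNE. This holds for every game in $\cU$.

Finally, let $v$ be any variational GNE of $J$. For $\epsilon>0$, put $c=\epsilon(\sigma(J)-v)$ and $w=\sigma(J+c)$. Adding the variational inequalities for $v$ and $w$ gives
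\[
\langle c,v-w\rangle\ge\langle F(w)-F(v),w-v\rangle\ge0 .
\]
Divide by $\epsilon$ and let $\epsilon\to0$. Since $w\to\sigma(J)$, we obtain $-\|\sigma(J)-v\|^2\ge0$. Hence $v=\sigma(J)$. \QEDA

\subsection{Proof of Lemma \ref{le6}}
Write $z=z^k$, $z^+=z^{k+1}$, $F=F^{t_k}$ and $f=f^{t_k}=F(z)+\xi$. Smoothness and convexity give
\begin{equation}\label{sand}
g^j(x)\le\hat g^j(x)\le g^j(x)+\tfrac\beta2\|x-z\|^2\quad\text{on }\Omega .
\end{equation}
By induction, $z$ is feasible for the subproblem in (\ref{alg}), and $z^+\in\chi$.

We first bound the multiplier of the subproblem. Let $s=\alpha s_0$ and $x_s=z+s(\bar x-z)$. By (\ref{sand}),
\[
\hat g^j(x_s)\le-s\varsigma+\beta s^2R^2/2\le-s\varsigma/2 .
\]
So there is a multiplier $y\in\mathbb R^r_+$ such that $y^T\hat g(z^+)=0$ and $z^+$ minimizes
\[
L(x)=\langle f,x-z\rangle+\tfrac1{2\alpha}\|x-z\|^2+y^T\hat g(x)
\]
over $\Omega$. Then
\[
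-\frac{\alpha\kappa^2}2\le L(z^+)\le L(x_s)\le\kappa sR+\frac{s^2R^2}{2\alpha}-\frac{s\varsigma}2\|y\|_1 ,
\]
which gives $\|y\|_1\le\Lambda$.

The function $L$ is strongly convex with modulus $1/a$, where $a=\alpha/(1+\alpha\beta\|y\|_1)$. Note that $\alpha/2\le a\le\alpha$ and $\alpha-a\le\alpha^2\beta\Lambda$. Put $e=\|z-v\|$ and $e_+=\|z^+-v\|$. We have $L(z^+)+e_+^2/(2a)\le L(v)$, and $\hat g^j(v)\le\beta e^2/2$ by (\ref{sand}). Hence
\[
\frac{e_+^2-e^2}{2a}\le-\langle f,z^+-v\rangle-\frac{\|z^+-z\|^2}{2\alpha}.
\]
Since $z^+\in\chi$, (\ref{vi}) gives $\langle F(v),z^+-v\rangle\ge0$. With $d=f-F(v)$, Young's inequality then yields
\[
\frac{e_+^2-e^2}{2a}\le-\langle d,z-v\rangle+\frac\alpha2\|d\|^2 .
\]
By Assumption \ref{as3}, $\langle d,z-v\rangle\ge\mu e^2+\langle\xi,z-v\rangle$ and $\|d\|^2\le3(\ell^2e^2+\omega^2+\|\xi\|^2)$.

The number $a$ depends on $\xi$, so we replace it by $\alpha$ in the noise term. This costs at most $2\alpha^2\beta\Lambda e\|\xi\|\le\alpha^2(\beta^2\Lambda^2e^2+\|\xi\|^2)$. Therefore
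\[
e_+^2\le\big(1-\alpha\mu+\alpha^2(3\ell^2+\beta^2\Lambda^2)\big)e^2-2\alpha\langle\xi,z-v\rangle+\alpha^2(3\omega^2+4\|\xi\|^2).
\]
Taking expectations and using $\alpha\le\alpha_0$ proves the lemma. \QEDA

\end{document}
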